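# Realizable Dynamics of Wasserstein Exponential Smoothing: Volume as the Only Obstruction, and the Dimension of the Filter's Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

[Sep26] extends Wasserstein exponential smoothing (WES) to Gaussians on $\mathbb R^d$ and analyses the resulting filter under a hypothesis that makes each update a contraction. We drop that hypothesis and ask which transformations of the forecast a block of observations can produce. Put $N=d(d-1)/2$. First, every update strictly contracts $N$-dimensional volume in one explicit metric, independent of the data and of the smoothing parameter. Second, on correlation matrices volume is the only obstruction. For every $d\ge3$ and every smoothing parameter in $(0,1)$, a smooth embedding of the space of correlation matrices into itself can be approximated by the filter, with all derivatives, if and only if it does not increase the measure $(\det R)^{-d/2}dR$. The one-parameter smoother can therefore run any finite automaton and respond chaotically to periodic data. Third, for uniformly nondegenerate bounded data, the forecasts compatible with the entire past form a set of dimension less than $N$. For $d\geq 3$, periodic data bring this dimension arbitrarily close to $N$.

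**Keywords:** exponential smoothing; Bures–Wasserstein geometry; correlation matrices; ensemble controllability; attractor dimension.

## 1 Introduction

Scalar exponential smoothing, $x_t=(1-\theta)x_{t-1}+\theta y_t$, has almost no dynamics of its own. Any $n$ observations act on the forecast by $x\mapsto(1-\theta)^nx+c$, and the data choose only $c$. The same holds, in quantile coordinates, for the WES filter of [Mat+26] on distributions over $\mathbb R$.

[Sep26] carries the filter to $\mathbb R^d$, where Gaussian forecasts move along Bures–Wasserstein geodesics. Its theory for this curved space rests on a bounded-geometry assumption, under which the update is a nearly affine contraction in some chart. Without the assumption, a block of observations acts by a nonlinear map. **Which maps occur?** We answer this for embeddings of the space of correlation matrices, and deduce how much information the filter can hold that is absent from its data.

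**Contributions.**

1. **A volume inequality (Section 3).** We compute the Jacobian of the Gaussian update and find a metric in which all updates contract $N$-dimensional volume.
2. **A realization theorem (Section 4).** For $d\ge3$, the realizable embeddings are exactly those that do not increase an explicit volume.
3. **The dimension of the memory (Section 5).** For $d\geq3$, the supremum of the dimensions of the filter's attractors is exactly $N$, whatever the value of $\theta$.

The closest analyses of the recursion treat it as stochastic gradient descent for a barycenter, with independent data and decreasing steps [Che+20; Alt+21]. The holonomy theory of [AG24] describes the linear maps obtained by transporting one Gaussian around a loop. Here a single data sequence must steer all initial covariances at once. This is ensemble control in the sense of [AC09; AS22], with the complication that each step has a fixed weight and is dissipative. Our notion of realization is in the spirit of the universal dynamics of [Tur15]. To our knowledge none of the three theorems has appeared before.

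## 2 Background

### 2.1 The Gaussian filter

Fix $\theta\in(0,1)$ and $d\ge2$. Gaussian means follow ordinary exponential smoothing, so we consider only covariances. Let $\mathbb S$ be the cone of positive definite $d\times d$ matrices, which has dimension $N+d$. An observation $S\in\mathbb S$ updates the forecast $\Sigma$ to [Sep26, Prop. 3]

$$G_S(\Sigma)=M\Sigma M,\qquad M=(1-\theta)I+\theta A,\qquad A=\Sigma^{-1/2}(\Sigma^{1/2}S\Sigma^{1/2})^{1/2}\Sigma^{-1/2}.\tag{1}$$

Here $A$ is the optimal transport map, the unique positive definite solution of $A\Sigma A=S$. A *block* is a finite sequence $S_1,\dots,S_n\in\mathbb S$, and its *block map* is $G_{S_n}\circ\dots\circ G_{S_1}$.

Convergence of maps, functions and tensor fields means uniform convergence of all derivatives on compact sets, unless stated otherwise. Composition is continuous in this topology.

### 2.2 Bures–Wasserstein geometry

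The distance $\mathcal W_2$ on $\mathbb S$ comes from a Riemannian metric $g$. In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$, it reads [BJL19]

$$g_\Sigma(H,H)=\frac12\sum_{i,j}\frac{H_{ij}^2}{\lambda_i+\lambda_j}.\tag{2}$$

Along geodesics, $\sqrt{\lambda_{\min}}$ is concave and $\sqrt{\lambda_{\max}}$ is convex [Alt+21]. Hence the compact set $K_{a,b}=\{aI\preceq\Sigma\preceq bI\}$, where $0<a\le b$, is mapped into itself by $G_S$ whenever $S\in K_{a,b}$.

### 2.3 Correlation matrices

Let $\mathcal E\subset\mathbb S$ be the $N$-dimensional set of matrices with unit diagonal, and let $\operatorname{cor}:\mathbb S\to\mathcal E$ send a covariance to its correlation matrix. Equip $\mathcal E$ with the measure

$$\omega=(\det R)^{-d/2}\prod_{i<j}dR_{ij}.$$

For $i<j$, let $p_{ij}$ be the partial correlation of variables $i,j$ given $1,\dots,i-1$. These give a diffeomorphism $\mathcal E\to(-1,1)^N$, under which $\det R=\prod(1-p_{ij}^2)$ and $dR=\prod(1-p_{ij}^2)^{(d-1-i)/2}dp_{ij}$ [LKJ09]. Consequently the coordinates

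$$x_{ij}=\int_0^{p_{ij}}(1-s^2)^{-(i+1)/2}\,ds\tag{3}$$

identify $(\mathcal E,\omega)$ with $\mathbb R^N$ and Lebesgue measure. We list them as $x=(x_1,x')$, where $x_1=\operatorname{artanh}R_{12}$. Jacobians and divergences on $\mathcal E$ refer to these coordinates.

## 3 A volume inequality for the Gaussian update

For a matrix $X$ with positive eigenvalues $\mu_1,\dots,\mu_d$, put

$$h(X)=\prod_{i<j}\big(\mu_i^{-1}+\mu_j^{-1}\big),$$

and define the conformal metric $g_*=h^{1/N}g$ on $\mathbb S$.

**Theorem 1** (Volume contraction)**.** *Let $\Sigma'=G_S(\Sigma)$ and $\tau=1-\theta+\theta\lambda_{\min}(A)$.*

1. *In the metric $g$, every singular value of $DG_S(\Sigma)$ is at least $1-\theta$, and their product is at most*
$$(1-\theta)^{N+d}\,\tau^{-N}\sqrt{h(\Sigma)/h(\Sigma')}.$$
2. *In the metric $g_*$, the map $DG_S(\Sigma)$ multiplies the volume of every $N$-dimensional parallelepiped by at most $((1-\theta)/\tau)^N<1$.*

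The proof is in Appendix A. Nonnegative curvature gives the lower bound on the singular values. Combined with an exact Jacobian formula, a lower bound on the $d$ smallest becomes an upper bound on the product of the $N$ largest. When $d=2$ the statement concerns lengths. From $d=3$ onward it leaves room for stretching, and the next section shows that the filter uses all of that room.

## 4 What the filter can realize

### 4.1 The realization theorem

**Definition 1** (Realizable map)**.** A smooth map $\phi:\mathcal E\to\mathcal E$ is *realizable* if $\phi\circ\operatorname{cor}:\mathbb S\to\mathbb S$ is a limit of block maps.

Thus, given a compact set of forecasts and a tolerance, one block sends every $\Sigma$ in the set close to $\phi(\operatorname{cor}\Sigma)$. The block does not depend on $\Sigma$.

**Theorem 2** (Volume is the only obstruction)**.** *Let $d\ge3$ and $\theta\in(0,1)$. A smooth embedding $\phi:\mathcal E\to\mathcal E$ is realizable if and only if it does not increase $\omega$, that is, $|\det D\phi|\le1$ everywhere in the coordinates* (3).

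*Proof idea.* An observation concentrated on a coordinate axis changes the variances and leaves all correlations fixed. Cycling through the axes therefore resets the variances and makes $\mathcal E$ an attracting set of fixed points. Tilting an axis slightly, in either direction, moves these points along a vector field. The fields so obtained generate all divergence-free fields. One further field supplies dissipation, and a slow quarter turn of the axes reverses orientation. Necessity comes from Theorem 1. Appendix B has the full proof. □

### 4.2 Automata and chaos

**Corollary 1** (Finite automata)**.** *Let $d\ge3$ and let $R_1,\dots,R_k\in\mathcal E$ be distinct. There are arbitrarily small disjoint closed balls $U_j\subset\mathbb S$ around them with the following property. For every self-map $f$ of $\{1,\dots,k\}$, some block map sends each $U_j$ into the interior of $U_{f(j)}$ as a strict contraction. This persists under small perturbations of the block.*

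Assigning a block to each input letter makes the filter run a given automaton indefinitely without error. Taking $f$ to be the identity gives periodic data with $k$ attracting forecast cycles near prescribed locations.

**Corollary 2** (Robust chaos)**.** *Let $d\ge3$. There are a periodic sequence in $\mathbb S$ and a nonempty open set of initial forecasts on which*
$$\liminf_{t\to\infty}\ t^{-1}\log\|\partial\Sigma_t/\partial\Sigma_0\|>0.$$
*The same holds for every data sequence that is uniformly close enough to the periodic one.*

Both corollaries hold for each $\theta\in(0,1)$, including values near 1 (Appendix B.5). In both, data and forecasts stay in some $K_{a,b}$. The behaviour is thus unrelated to the unbounded covariances in the negative control of [Sep26].

## 5 The dimension of the memory

Given past data $(S_t)_{t\le0}$ in $K_{a,b}$, define the *memory set*

$$\mathcal A=\Big\{\Sigma_0:\ \Sigma_t=G_{S_t}(\Sigma_{t-1})\text{ for all }t\le0,\ \ \sup_{t\le0}\|\Sigma_t\|<\infty\Big\}.$$

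This is the pullback attractor of the filter: the forecasts that remain possible when the whole data history is known. For scalar smoothing it is a single point.

**Theorem 3** (Sharp dimension of the memory)**.** *Fix $\theta\in(0,1)$.*

1. *For any data in $K_{a,b}$, the upper box dimension of $\mathcal A$ satisfies*
$$\overline{\dim}_B\,\mathcal A\le N\,\frac{\log\big(1-\theta+\theta\sqrt{a/b}\big)}{\log(1-\theta)}\le N\big(1-\sqrt{a/b}\big).$$
2. *If $d\ge3$ and $\varepsilon>0$, some periodic sequence in $\mathbb S$ has $\dim_H\mathcal A>N-\varepsilon$.*

*Hence, for $d\ge3$, the supremum of either dimension over all such data is $d(d-1)/2$, and it is not attained.*

Bounding dimension through volume contraction is a classical idea [DO80]. Here the lower bound on singular values permits a direct packing argument. For part 2 we realize a horseshoe of nearly full dimension in $\mathcal E$. Both proofs are in Appendix C.

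## 6 Discussion

**Merits.** The same number $N$ governs both the obstruction and the construction. Of the $N+d$ degrees of freedom in a covariance forecast, the filter always discards more than $d$, and for $d\ge3$ it can keep almost all the rest. Theorems 1 and 3(1) need no generative model and no small-curvature hypothesis. Corollary 1 shows that, for each $\theta$ and $d\ge3$, the contracting chart assumed in [Sep26] cannot exist on all of a sufficiently large $K_{a,b}$.

**Limitations.** Our blocks contain nearly singular observations, and we do not bound their length. Theorem 3(1) shows that poor conditioning is unavoidable if the dimension is to approach $N$. The constructions describe what data can do, and make no claim about typical data.

**What remains.** We have not determined the largest memory dimension at a fixed ratio $b/a$, or classified the non-injective realizable maps. We also do not know whether independent, identically distributed observations can produce a positive Lyapunov exponent.

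## A Proof of Theorem 1 (volume contraction)

**Lower bound.** We first check a standard consequence of nonnegative curvature:

$$\mathcal W_2(G_S\Sigma_1,G_S\Sigma_2)\ge(1-\theta)\,\mathcal W_2(\Sigma_1,\Sigma_2).\tag{4}$$

Couple centered Gaussians $Z_i$ with covariances $G_S\Sigma_i$ optimally. With $M_i,A_i$ as in (1), put $X_i=M_i^{-1}Z_i$ and $Y_i=A_iX_i$. Then $Z_i=(1-\theta)X_i+\theta Y_i$, each pair $(X_i,Y_i)$ is optimally coupled, and $Y_1,Y_2$ have the same law. Thus $\mathbb E\langle X_1,Y_1-Y_2\rangle\ge0$ and $\mathbb E\langle X_2,Y_2-Y_1\rangle\ge0$. The cross term in $\mathbb E|Z_1-Z_2|^2$ is therefore nonnegative. This proves (4), and hence the bound on singular values.

**The Jacobian.** Put $B=A^{-1}$ and $B'=(1-\theta)B+\theta I$. Then $\Sigma=BSB$ and $\Sigma'=B'SB'$. So $G_S$ is conjugate, by the diffeomorphism $B\mapsto BSB$ of $\mathbb S$, to an affine map with determinant $(1-\theta)^{N+d}$.

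The derivative of $B\mapsto BSB$ is $H\mapsto(BS)H+H(BS)^\top$. If $\mu_i$ are the eigenvalues of $BS$, its determinant on symmetric matrices is

$$\prod_{i\le j}(\mu_i+\mu_j)=2^d\det(BS)^d\,h(BS).$$

By (2), the volume density of $g$ is a constant times $(\det\Sigma)^{-d/2}h(\Sigma)^{-1/2}$. Since $\det\Sigma=(\det B)^2\det S$, and likewise for $\Sigma'$, the determinants cancel. The product of the singular values of $DG_S(\Sigma)$ is therefore exactly

$$(1-\theta)^{N+d}\,\frac{h(B'S)}{h(BS)}\sqrt{\frac{h(\Sigma)}{h(\Sigma')}}.$$

Now $B'\succeq\tau B$. By Weyl monotonicity, each ordered eigenvalue of $S^{1/2}B'S^{1/2}$ is at least $\tau$ times the corresponding one of $S^{1/2}BS^{1/2}$. Hence $h(B'S)\le\tau^{-N}h(BS)$, proving part 1.

The $d$ smallest singular values have product at least $(1-\theta)^d$. The $N$ largest thus have product at most $((1-\theta)/\tau)^N\sqrt{h(\Sigma)/h(\Sigma')}$. Passing from $g$ to $g_*$ multiplies $N$-volumes by $\sqrt h$, which gives part 2. □

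## B Proofs for Section 4

Assume $d\ge3$. Let $\mathcal G$ be the closure of the set of block maps and $\mathcal R$ the set of realizable maps. Both are closed under limits and composition.

### B.1 Rank-one observations

We use the explicit transport map to a rank-one covariance, which also underlies [MLR22].

**Lemma 1.** *The set $\mathcal G$ contains:*

1. *for each $u\ne0$, the map $\Sigma\mapsto M\Sigma M$ with $M=(1-\theta)I+\theta uu^\top/\sqrt{u^\top\Sigma u}$;*
2. *for each positive diagonal $D$, the map $\Sigma\mapsto D\operatorname{cor}(\Sigma)D$.*

*Proof.* (1) Take $S=uu^\top+\eta I$ and let $\eta\downarrow0$. With $v=\Sigma^{1/2}u$, the matrix under the middle square root in (1) is $T=vv^\top+\eta\Sigma$. Near $\eta=0$ its top eigenvalue $\lambda$ and eigenprojection $\Pi$ are smooth in $(\Sigma,\eta)$. We can write $T=\lambda\Pi+\eta C$, where $C$ is smooth, $C\Pi=0$, and $C=(I-\Pi)\Sigma(I-\Pi)$ at $\eta=0$. Thus $C+\Pi\succ0$ and

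$$T^{1/2}=\sqrt\lambda\,\Pi+\sqrt\eta\,\big((C+\Pi)^{1/2}-\Pi\big).$$

This converges to $vv^\top/|v|$ with all derivatives in $\Sigma$, so $A\to uu^\top/\sqrt{u^\top\Sigma u}$.

(2) For $u=s_ie_i$ with $s_i>0$, the matrix $M$ is diagonal. It leaves the correlations unchanged and sends the vector $\sigma$ of standard deviations to $(1-\theta)\sigma+\theta s_ie_i$. A sweep over $i=1,\dots,d$ gives $\sigma\mapsto(1-\theta)^d\sigma+c$, where $c$ is any positive vector we choose. Iterate the sweep. □

In particular $\mathrm{id}\in\mathcal R$. Composing the maps of Lemma 1 and rescaling $u$ shows that $\mathcal R$ contains, for all $t>0$,

$$R\mapsto\operatorname{cor}(MDRDM),\qquad M=I+\frac{t\,uu^\top}{\sqrt{u^\top DRDu}}.\tag{5}$$

### B.2 Infinitesimally realizable fields

Following the saturation method of geometric control [JK81], let $\mathfrak t$ be the set of smooth vector fields $\xi$ on $\mathcal E$ such that $n(\psi_n-\mathrm{id})\to\xi$ for some sequence $\psi_n\in\mathcal R$. By Taylor's formula this does not depend on the coordinates.

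**Lemma 2.**

1. *The set $\mathfrak t$ is a closed convex cone. It is invariant under pushforward by any diffeomorphism $\psi$ with $\psi,\psi^{-1}\in\mathcal R$.*
2. *Let $(\phi_s)_{0\le s\le1}$ be a smooth path of diffeomorphisms whose velocity fields $\dot\phi_s\circ\phi_s^{-1}$ lie in $\mathfrak t$. If $\phi_0\in\mathcal R$, then $\phi_1\in\mathcal R$.*

*Proof.* (1) Sums come from composing two sequences, positive multiples from reindexing, and limits from a diagonal argument. Invariance comes from conjugating the sequence.

(2) If $n(\psi_n-\mathrm{id})\to\xi$, then $\psi_n$ is a consistent one-step scheme for $\xi$. By Grönwall's inequality for the equation and its variational equations, $\psi_n^{\lfloor ns\rfloor}$ converges with all derivatives to the time-$s$ flow, on any compact set where that flow exists. Given a compact set, freeze the velocity of $\phi_s$ on each interval of a fine partition of $[0,1]$ and apply this to each piece. This approximates $\phi_1\circ\phi_0^{-1}$ on the set, to any order, by elements of $\mathcal R$. □

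Let $E_{ij}$ be the matrix units. For $i\ne j$, let $V_{ij}(R)$ be the derivative at $\varepsilon=0$ of $\operatorname{cor}\big((I+\varepsilon E_{ij})R(I+\varepsilon E_{ij})^\top\big)$. As a derivation,

$$V_{ij}R_{ik}=R_{jk}-R_{ij}R_{ik}\quad(k\ne i),\qquad V_{ij}R_{kl}=0\quad(k,l\ne i).\tag{6}$$

We have $V_{ij}\log\det R=-2R_{ij}$. This is bounded and the sets $\{\det R\ge c\}$, $c>0$, are compact, so every constant linear combination of the $V_{ij}$ is complete. The divergence of $V_{ij}$ with respect to $dR$ is $-d\,R_{ij}$, so its divergence with respect to $\omega$ vanishes. Let $\mathfrak g$ be the closure of the Lie algebra generated by the $V_{ij}$.

**Lemma 3.** $\mathfrak g\subset\mathfrak t$.

*Proof.* In (5) take $t=1$, $u=e_i+\varepsilon e_j$, $D_{ii}=1$ and $D_{jj}=\sigma$. Multiplying the rows of $MD$ by positive numbers does not affect (5). Dividing each row by its diagonal entry gives

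$$I+\varepsilon\big(\tfrac\sigma2E_{ij}+\tfrac1\sigma E_{ji}\big)+O(\varepsilon^2).$$

Both signs of $\varepsilon$ are allowed, so $\frac\sigma2V_{ij}+\frac1\sigma V_{ji}$ belongs to the closed linear space $\mathfrak l=\mathfrak t\cap(-\mathfrak t)$. Two values of $\sigma$ give $V_{ij}\in\mathfrak l$. By Lemma 2, the flow of $V_{ij}$ lies in $\mathcal R$ at all real times and preserves $\mathfrak l$. Differentiating in time gives $[V_{ij},\mathfrak l]\subset\mathfrak l$, and so $\mathfrak g\subset\mathfrak l$. □

### B.3 The Lie algebra

**Proposition 1.** *The algebra $\mathfrak g$ consists of all smooth divergence-free fields on $\mathcal E$.*

The strategy of finding a module inside a span of wedge products is borrowed from work on the volume density property [KK16].

*Proof.* From (6) one computes

$$[V_{jk},V_{ij}]=V_{ik}-R_{jk}V_{ij}\quad(i,j,k\text{ distinct}),\qquad[V_{12},V_{21}]=R_{12}(V_{12}-V_{21}).\tag{7}$$

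Also $[V_{kl},V_{ij}]=0$ when $k\notin\{i,j\}$ and $i\notin\{k,l\}$.

**Step 1: $pV_{ij}\in\mathfrak g$ for every polynomial $p$ not involving the index $i$.** For an index set $I$, let $\mathcal P_I$ be the polynomials in the entries $R_{lm}$ with $l,m\in I$. We prove by induction on $|I|$ that $\mathcal P_IV_{ij}\subset\mathfrak g$ whenever $j\in I$ and $i\notin I$. The case $|I|=1$ is trivial.

Let $I'=I\cup\{k\}$, with $k\notin I$, $j\in I$ and $i\notin I'$. Put

$$\mathcal U=\{p\in\mathcal P_{I'}:pV_{ij}\in\mathfrak g\},\qquad\mathcal U_0=\{p:\mathcal P_I\,p\subset\mathcal U\},\qquad y_l=R_{kl}\quad(l\in I).$$

By induction $1\in\mathcal U_0$, and $qV_{kl}\in\mathfrak g$ for $q\in\mathcal P_I$ and $l\in I$. Since $[qV_{kl},pV_{ij}]=q(V_{kl}p)V_{ij}$, we get $V_{kl}\,\mathcal U\subset\mathcal U_0$. By (7), $y_j\in\mathcal U$.

We claim that every $y_l$ lies in $\mathcal U_0$. If $|I|=1$, then $\mathcal U_0=\mathcal U$ and there is nothing to prove. Otherwise take any $m\in I\setminus\{j\}$ and set $Y=[V_{kj},V_{km}]$. This derivation annihilates $\mathcal P_I$ and satisfies $Yy_l=R_{ml}y_j-R_{jl}y_m$. Hence $\mathcal U_0$ contains

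$$Yy_j=R_{jm}y_j-y_m\qquad\text{and}\qquad Y^2y_j=-(1-R_{jm}^2)y_j.$$

Multiply the second by partial sums of $\sum_nR_{jm}^{2n}$. As $\mathfrak g$ is closed, we obtain $y_j\in\mathcal U_0$. The first then gives $y_m\in\mathcal U_0$.

Finally, for a monomial $y^\alpha$ with $|\alpha|\ge1$, the polynomial $V_{kl}y^\alpha$ equals $-|\alpha|y_ly^\alpha$ plus terms of lower degree in $y$ with coefficients in $\mathcal P_I$. Induction on the degree gives $\mathcal U_0=\mathcal P_{I'}$.

**Step 2: a module of bivector fields.** Let $\mathfrak B$ be the closed linear span of the pointwise products $\xi\wedge\eta$ with $\xi,\eta\in\mathfrak g$. It is invariant under the Lie derivatives $\mathcal L_\xi$ for $\xi\in\mathfrak g$. Put $\beta=V_{12}\wedge V_{21}$ and $z=R_{12}$.

A monomial $p$ free of $z$ is the product of one not involving the index 1 and one not involving the index 2. So $p\beta\in\mathfrak B$ by Step 1. By (7), $\mathcal L_{V_{12}}\beta=-z\beta$. If $p$ has degree $e$ in $R_{13},\dots,R_{1d}$, it follows that

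$$\mathcal L_{V_{12}}(z^np\,\beta)=\big(-(n+e+1)z^{n+1}p+\text{terms of degree at most }n\text{ in }z\big)\beta.$$

By induction on $n$, all polynomial multiples of $\beta$ lie in $\mathfrak B$. Polynomials are dense in $C^\infty(\mathcal E)$, so $\beta$ belongs to the closed $C^\infty(\mathcal E)$-module

$$\mathfrak M=\{\gamma:\ f\gamma\in\mathfrak B\text{ for all }f\in C^\infty(\mathcal E)\}.$$

The identity $f\mathcal L_\xi\gamma=\mathcal L_\xi(f\gamma)-(\xi f)\gamma$ shows that $\mathfrak M$ is also invariant under $\mathfrak g$.

**Step 3: $\mathfrak M$ contains every bivector field.** Fix $P\in\mathcal E$ and let $\mathfrak M_P\subset\Lambda^2T_P\mathcal E$ be the space of values at $P$.

This space is nonzero. By (6), $\beta(P)=0$ only if $P_{1k}=P_{2k}=0$ for all $k\ge3$. At such a point, differentiating $\beta(dR_{12},dR_{13})=-(1-z^2)(R_{23}-zR_{13})$ along $V_{32}$ gives $-(1-z^2)^2$. Thus $\mathcal L_{V_{32}}\beta(P)\ne0$.

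Now take distinct index pairs $\{i,m\}$ and $\{k,l\}$, labelled so that $i\notin\{k,l\}$. The coefficient matrix of the vectors $V_{ij}(P)$, $j\ne i$, in (6) is a Schur complement of $P$, hence invertible. So some constant combination $V$ of these fields equals $\partial/\partial R_{im}$ at $P$. By Step 1, $(R_{kl}-P_{kl})V\in\mathfrak g$. This field vanishes at $P$, and its linear part there is the elementary matrix $\partial/\partial R_{im}\otimes dR_{kl}$.

The Lie derivative along a field vanishing at $P$ acts on values at $P$ through its linear part. Hence $\mathfrak M_P$ is invariant under all off-diagonal elementary matrices, which generate $\mathfrak{sl}_N$. The representation $\Lambda^2\mathbb R^N$ is irreducible, so $\mathfrak M_P=\Lambda^2T_P\mathcal E$. A partition of unity and closedness complete the step.

**Step 4: conclusion.** In the coordinates (3), define $(\partial\gamma)^b=\sum_a\partial_a\gamma^{ab}$. For divergence-free fields, $\partial(\xi\wedge\eta)=[\xi,\eta]$, so $\partial\mathfrak B\subset\mathfrak g$. By the Poincaré lemma, every divergence-free field on $\mathbb R^N$ is $\partial\gamma$ for some bivector field $\gamma$. □

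### B.4 Proof of Theorem 2 (realization)

Identify $\mathcal E$ with $\mathbb R^N$ by (3).

**Step 1: diffeomorphisms of Jacobian one.** Let $\phi$ be such a map. The path

$$\phi_s(x)=s\phi(0)+\frac{\phi(sx)-\phi(0)}{s}$$

joins $D\phi(0)$ to $\phi$ through diffeomorphisms of Jacobian one, and $SL_N(\mathbb R)$ is connected. All the velocity fields involved are divergence-free. Lemmas 2 and 3 and Proposition 1 give $\phi\in\mathcal R$.

**Step 2: fields of nonpositive divergence.** Let $\mathcal H=\{-\operatorname{div}\xi:\xi\in\mathfrak t\}$. Since $\mathfrak t$ contains all divergence-free fields, membership in $\mathfrak t$ depends only on the divergence. Integration in $x_1$ is a continuous right inverse of the divergence, so $\mathcal H$ is a closed convex cone. By Step 1 and Lemma 2, it is invariant under composition with diffeomorphisms of Jacobian one.

Take $D=I$, $u=e_1+e_2$ and $t\downarrow0$ in (5). With $z=R_{12}=\tanh x_1$, this gives

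$$\frac{V_{12}+V_{21}}{\sqrt{2+2z}}\in\mathfrak t,\qquad\text{and hence}\qquad H(x_1):=\frac{1-z}{\sqrt{2+2z}}\in\mathcal H.$$

The function $H$ is a diffeomorphism from $\mathbb R$ onto $(0,\infty)$. Compose it with $x\mapsto(\varepsilon x_1+f(x'),x_2/\varepsilon,x_3,\dots)$ and let $\varepsilon\to0$. As $f$ is arbitrary, $\mathcal H$ contains every positive smooth function of $x'$, and by closedness every nonnegative one.

Let $\eta_\varepsilon$ be nonnegative mollifiers on $\mathbb R^{N-1}$, and let $c$ be a smooth function on $\mathbb R$ with positive infimum. Composing with $x\mapsto(\int_0^{x_1}c,\ x_2/c(x_1),\ x_3,\dots)$ gives

$$\eta_\varepsilon\big(x_2/c(x_1),x_3,\dots,x_N\big)\in\mathcal H.$$

As $\varepsilon\to0$, these functions converge as distributions to $c\otimes\delta_0$. We may then let $c$ tend to $\delta_0$ as a distribution.

Convolution with a nonnegative $\chi\in C_c^\infty(\mathbb R^N)$ preserves $\mathcal H$, by translation invariance and Riemann sums. It also turns distributional convergence into smooth convergence. Hence $\chi\in\mathcal H$. By closedness, $\mathfrak t$ contains every field of nonpositive divergence.

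**Step 3: orientation-preserving embeddings.** For a positive smooth function $J$ equal to 1 outside a compact set, define

$$\Psi_J(x)=\Big(\int_0^{x_1}J(s,x')\,ds,\ x'\Big).$$

This is a diffeomorphism with Jacobian $J$. If $J\le1$, the Jacobian is nonincreasing along the path $s\mapsto\Psi_{1-s+sJ}$. The velocity fields then have nonpositive divergence, so $\Psi_J\in\mathcal R$.

Let $\phi$ be an embedding with $0<\det D\phi\le1$, and let $U$ be a closed ball centered at 0. By the disc theorem [Pal60], an orientation-preserving embedding of a closed ball in $\mathbb R^N$ extends to a diffeomorphism equal to the identity outside a compact set. Let $\tilde\phi$ be such an extension of $\phi|_U$, with Jacobian $\tilde J$.

Put $J=\chi\det D\phi+1-\chi$, where $0\le\chi\le1$ is a compactly supported cutoff equal to 1 on $U$. Then $\Psi_J=\Psi_{\tilde J}$ on $U$, so

$$\phi=\big(\tilde\phi\circ\Psi_{\tilde J}^{-1}\big)\circ\Psi_J\quad\text{on }U.$$

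The first factor has Jacobian one, so both factors are realizable. Since $U$ is arbitrary, $\phi\in\mathcal R$.

**Step 4: reversing orientation.** Let $O_s$ denote conjugation by the rotation $\exp(s(E_{21}-E_{12}))$. The update is orthogonally equivariant, so $C_s=O_s\circ\operatorname{cor}\circ O_{-s}$ lies in $\mathcal G$. For $\varepsilon=\pi/(2n)$,

$$C_{n\varepsilon}\circ\dots\circ C_\varepsilon\circ C_0=O_{\pi/2}\circ(\operatorname{cor}\circ O_{-\varepsilon})^n\circ\operatorname{cor}.$$

On $\mathcal E$ the middle factor converges to the time-$\pi/2$ flow of $V_{12}-V_{21}$, which has Jacobian one. The map $O_{\pi/2}$ preserves $\mathcal E$ and $\det R$. It negates $R_{12}$ and rotates each pair $(R_{1k},R_{2k})$, $k\ge3$, so its Jacobian is $-1$. Thus $\mathcal R$ contains a diffeomorphism $\iota$ of Jacobian $-1$. For an orientation-reversing $\phi$, apply Step 3 to $\phi\circ\iota^{-1}$.

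**Step 5: necessity.** Let $\phi\in\mathcal R$ and $P\in\mathcal E$. After composing with a translation, which is realizable, we may assume $\phi(P)=P$. By Theorem 1(2), block maps do not increase $N$-volume in $g_*$, so neither does their limit $\phi\circ\operatorname{cor}$. Its derivative at $P$ maps the $N$-dimensional space $T_P\mathcal E$ into itself by $D\phi(P)$. Therefore $|\det D\phi(P)|\le1$. □

### B.5 Proofs of Corollaries 1 and 2

**Automata.** For any smooth $c:\mathbb R\to\mathbb R$, the map $x\mapsto(c(x_1),0,\dots,0)$ is realizable. Indeed, it is the limit of the Hénon-type diffeomorphisms

$$x\mapsto(c(x_1)+\varepsilon x_2,\ \varepsilon x_1,\ \varepsilon x_3,\dots,\varepsilon x_N),$$

whose Jacobians have modulus $\varepsilon^N$. A rotation of $\mathbb R^N$ followed by a shear $(x_1,x')\mapsto(x_1,x'+v(x_1))$ puts all the $R_j$ on the first axis. Conjugate by this map and choose $c$ suitably constant near each of these points. We obtain a realizable map equal to $R_{f(j)}$ near each $R_j$. A block map that is $C^1$-close to it has the stated property on small balls. The property is $C^1$-open, and block maps depend continuously on the block. □

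**Chaos.** By [Ply74], some smooth diffeomorphism $f$ of $\mathbb R^2$ has a uniformly hyperbolic attractor with a one-dimensional unstable bundle. The attractor has a compact trapping neighbourhood $U$ carrying a strictly invariant cone field $\mathcal C$, whose vectors are uniformly expanded in an adapted norm.

On $\mathbb R^2\times\mathbb R^{N-2}$, the map $(v,y)\mapsto(f(v),0)$ is realizable, being the limit of

$$(v,y)\mapsto\Big(f(v),\ \frac{\varepsilon y}{1+(\det Df(v))^2}\Big).$$

Append the log standard deviations to $y$, so that $(v,y)$ are coordinates on $\mathbb S$. The limiting map sends $U\times\{|y|\le1\}$ into its interior. It strictly preserves the cones $\{\dot v\in\mathcal C,\ |\dot y|\le|\dot v|\}$ and uniformly expands $|\dot v|$ on them. These properties hold uniformly for all $C^1$-nearby maps, and so give exponential growth along arbitrary compositions of such maps. Times inside a block change the estimate by a bounded factor. □

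## C Proof of Theorem 3 (dimension)

### C.1 Upper bound

The concavity and convexity in Section 2.2, applied from the remote past, show that every bounded trajectory $(\Sigma_t)_{t\le0}$ lies in $K=K_{a,b}$. So $\mathcal A\subset F_n(K)$ for $F_n=G_{S_0}\circ\dots\circ G_{S_{-n+1}}$.

Fix $0<a'<a$ and $b'>b$. Put $K'=K_{a',b'}$, and choose $r>0$ so that every closed $\mathcal W_2$-ball of radius $r$ centered in $K$ lies in $K'$. For $\Sigma\in K'$ and $S\in K$, testing $A\Sigma A=S$ on an eigenvector of $A$ gives $\lambda_{\min}(A)\ge\sqrt{a/b'}$. Put $\tau'=1-\theta+\theta\sqrt{a/b'}$. The set $K'$ is invariant and the factors $h$ in Theorem 1(1) telescope, so

$$\operatorname{vol}_gF_n(K')\le C(1-\theta)^{n(N+d)}(\tau')^{-nN}.$$

Let $r_n=(1-\theta)^nr$ and $\Sigma\in K$. By (4), $F_n$ is an open embedding, and it sends the boundary of the $r$-ball around $\Sigma$ to distance at least $r_n$ from $F_n(\Sigma)$. Balls are connected, so $F_n(K')$ contains the open $r_n$-ball around $F_n(\Sigma)$.

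Each such ball has volume at least a constant times $r_n^{N+d}$. A disjoint family of $r_n$-balls centered in $\mathcal A$ therefore has at most $C'(\tau')^{-nN}$ members. This gives $\overline{\dim}_B\mathcal A\le N\log\tau'/\log(1-\theta)$, and we let $b'\downarrow b$. The second inequality follows from $\log(1-\theta s)\ge s\log(1-\theta)$ for $s\in[0,1]$. □

### C.2 Lower bound

**Step 1: a horseshoe.** We use supremum norms. Let $m$ be a positive multiple of 8, and put $L=m^{N-1}$ and $k=(m/8)^{N-1}$. Choose $8$-separated points $c_1,\dots,c_k\in[-L/2,L/2]$ and $(8/m)$-separated points $v_1,\dots,v_k\in[-\frac12,\frac12]^{N-1}$. Choose smooth maps $v$ and $c$ with $v(s)=v_j$ for $|s-c_j|\le2$, and $c(y)=c_j$ for $|y-v_j|\le1/m$.

On $\mathbb R\times\mathbb R^{N-1}$, let $\phi$ apply in turn

$$(s,y)\mapsto(Ls,y/m),\qquad(s,y)\mapsto(s,y+v(s)),\qquad(s,y)\mapsto(s-c(y),y).$$

It is a diffeomorphism of Jacobian one, and

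$$\phi(s,y)=(Ls-c_j,\ y/m+v_j)\qquad\text{if }|Ls-c_j|\le2,\ |y|\le1.\tag{8}$$

Let $\gamma>0$ be a lower Lipschitz constant for $\phi$ on $[-1,1]^N$, and put $\delta=\min(\gamma/2,1/(2m))$. Write points of $\mathbb S$ as $P=(s,y,w)$, where $w$ lists the log standard deviations. By Theorem 2 there is a block map

$$F(P)=(\phi(s,y),0)+e(P)$$

whose error $e=(e^s,e^y,e^w)$ has supremum norm and Lipschitz constant at most $\delta$ on $Q=[-1,1]^{N+d}$. Repeat this block periodically, with one copy ending at time 0.

**Step 2: an orbit for every itinerary.** For $\mathbf j\in\{1,\dots,k\}^{\mathbb Z}$, consider the equations

$$s_n=\frac{s_{n+1}+c_{j_n}-e^s(P_n)}L,\qquad y_n=\frac{y_{n-1}}m+v_{j_{n-1}}+e^y(P_{n-1}),\qquad w_n=e^w(P_{n-1}).$$

The right sides define a contraction of $Q^{\mathbb Z}$ into itself. Its fixed point satisfies $|Ls_n-c_{j_n}|\le2$, so by (8) it is a bounded orbit of $F$. Hence $P_0(\mathbf j)\in\mathcal A$. Each equation involves only neighbouring indices, so $\mathbf j\mapsto P_0(\mathbf j)$ is continuous for the product topology.

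**Step 3: separation.** For two such orbits, let $\Delta_n$ be the distance between their $(s,y)$-parts and $\zeta_n$ the distance between their $w$-parts. Then

$$\zeta_{n+1}\le\delta\max(\Delta_n,\zeta_n),\qquad\Delta_{n+1}\ge\gamma\Delta_n-\delta\max(\Delta_n,\zeta_n).$$

So the inequality $\zeta_n\le\Delta_n$ propagates forward. If it failed at some $n$, it would fail at all earlier times. That would give $\zeta_n\le2\delta^i$ for every $i$, contradicting $\zeta_n>\Delta_n$. Thus $\zeta_n\le\Delta_n$ for all $n$.

It now follows from (8) that

$$j_n=j_n'\ \Longrightarrow\ \frac{\Delta_n}{2m}\le\Delta_{n+1}\le2L\Delta_n,\qquad\quad j_n\ne j_n'\ \Longrightarrow\ \min(\Delta_n,\Delta_{n+1})\ge\frac4L.$$

Suppose $\Delta_0\le r$. By induction on $n\ge0$, we have $j_n=j'_n$ whenever $(2L)^nr<4/L$, and $j_{-n-1}=j'_{-n-1}$ whenever $(2m)^nr<4/L$.

**Step 4: dimension.** Push the uniform Bernoulli measure forward by $\mathbf j\mapsto P_0(\mathbf j)$. By Step 3, the resulting probability measure on $\mathcal A$ gives mass at most $C_mr^\alpha$ to each set of diameter $r$, where

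$$\alpha=\frac{\log k}{\log(2L)}+\frac{\log k}{\log(2m)}.$$

The mass distribution principle yields $\dim_H\mathcal A\ge\alpha$. As $m\to\infty$, the two terms tend to $1$ and $N-1$. □
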